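# Random Signs Match Every Rotation-Oblivious Compressor: Dimension-Free Overhead for Lipschitz Gradients in Split Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In split learning, a client compresses a feature map and the server needs a nonlinear function of it, such as a loss or a gradient. The best compressor appears to depend on the network and the data. We prove that one fixed sketch competes with all compressors that do not know the orientation of the server's model. Take any distribution of normalized feature maps, any $L$-Lipschitz target of norm at most $1$, and any $b$-bit compressor applied after a uniformly random rotation. The signs of $O(L^8\epsilon^{-5}b)$ Gaussian projections give a mean squared error at most $\epsilon$ above that compressor's. The overhead is independent of the dimension, the bit budget and the data, and it depends on the network only through $L$. Both methods use optimal decoders, whose running time we do not bound. For rotation-closed families of such targets, we deduce that worst-case one-way communication is equivalent to estimation in Gaussian noise, up to the same overhead and an additive error.

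## 1 Introduction

Split learning (SL) places the first layers of a network on a client and the remaining layers on a server [2]. The client uploads a feature map at every step, so the choice of compressor largely determines the cost of training.

Zhou et al. [1] identified what makes this choice difficult. The server's computation is nonlinear, so an unbiased reconstruction of the feature map can still produce a biased gradient. They bound the resulting convergence floor by the reconstruction error, and they design mask-encoded sparsification (MS) to reduce that error. This leaves a basic question open: *for a given network and data distribution, which compressor preserves the gradient best?*

Reconstruction error does not answer it. Some functions of a $d$-dimensional feature map can be estimated from $O(\sqrt d)$ bits although reconstruction needs $\Omega(d)$ bits (Section 5). A compressor may also be an arbitrary nonlinear map, and its decoder may exploit both the network and the data distribution.

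We answer the question, up to a dimension-free factor, for compressors that do not know how the server's model is oriented in feature space. Within this class, repeated unbiased one-bit measurements are as good as any other message, provided the server estimates the target directly from them.

Our results are the following.

- **One sketch for every instance.** For every feature distribution and every bounded Lipschitz target, $O(b)$ random signs match the rotation-averaged error of every $b$-bit compressor up to an additive $\epsilon$. The constant depends only on $\epsilon$ and the normalized Lipschitz constant (Theorem 1).
- **Discontinuous targets.** A similar comparison holds for every bounded target, including bounded ReLU gradients, if the competitor's input is slightly perturbed and $b\ll d$ (Theorem 2).
- **Convergence and communication.** For smooth server models with bounded gradients, the sketch inherits the best convergence bound that such a compressor obtains from its mean squared gradient error, up to an additive term (Theorem 4). For rotation-closed families, bit complexity reduces to Gaussian estimation (Theorem 5).

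## 2 Related Work

### 2.1 Split Learning

Castiglia et al. [3] and Zhou et al. [1] bound convergence in terms of reconstruction error. Randomized Top-$k$ sparsification [4] and MS are compressors designed for feature maps. AQ-SGD [5] and Clapping [6] reduce compression error by revisiting samples. These works analyze particular methods. We compare one method with all single-message, rotation-oblivious alternatives.

### 2.2 Communication Compression

**Optimality for particular targets.** Sign sketches are classical [7], and optimal bit counts are known for inner products [8]. For the vector-in-subspace problem, the one-way complexity is $\Theta(\sqrt d)$ [9, 10], and Wang [11] recently gave tight bounds on its randomized communication complexity. Doriguello and Montanaro [12] and Bun et al. [13] relate generalized hidden matching problems to sign degree.

**General comparisons.** Jalal et al. [14] prove that Gaussian measurements are nearly instance-optimal for reconstructing a signal from any prior. Theirs is the closest statement to ours, and it concerns the target $h(z)=z$. Kipnis and Reeves [15] approximate random spherical coding by Gaussian noise. Li, Nguyen and Woodruff [16] reduce turnstile streaming algorithms to linear sketches, using the ability to process long sequences of updates. We know of no earlier constant-factor comparison for arbitrary nonlinear targets and single messages.

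**Proof techniques.** Lemma 3 is a version of the pinning lemma [17, 18, 19]. Our interpolation follows Guerra and Toninelli [20], in the form used for generalized linear models by Barbier et al. [21]. That analysis concerns separable output channels and asymptotic information per coordinate. We need an inequality for one target, an arbitrary channel and a fixed dimension. Lemma 6 is related to Fisher information bounds for quantized samples [22] and to the analyticity of symmetric Markov semigroups [23]. We prove each of these ingredients in the form needed.

## 3 Feature Map Compression

This section defines the comparison, states the main results and applies them to training.

### 3.1 Problem Formulation

The client computes a nonzero feature map $a=f^c(\theta^c;x)\in\mathbb R^d$, where $d\ge3$. The server's loss is $f^s(\theta^s;a,y)$. For every method, the server receives the label $y$ and the scalar $\|a\|$ free of charge.

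Conditioning on these and on the parameters leaves a unit vector $z=a/\|a\|$ with some law $P$. The server wants a *target* $h(z)\in\mathbb R^n$, scaled so that $\|h\|\le1$. The smallest error attainable from an observation $O$ is

$$
\operatorname{mmse}(h\mid O)=\mathbb E\big\|h(z)-\mathbb E[h(z)\mid O]\big\|^2 .
$$

Matrices and tensors carry the Frobenius norm. The letter $C$ denotes absolute constants.

**Competing compressors.** A *$b$-bit compressor*, with $b\ge1$, is a measurable map $\mathcal C$ from the unit sphere to a set of at most $2^b$ messages. It may use an independent random seed known to the server. Its *rotation-averaged error* is

$$
\operatorname{err}(\mathcal C)=\operatorname{mmse}\big(h\mid U,\mathcal C(Uz)\big),
$$

where $U$ is an independent Haar-distributed orthogonal matrix.

This is the error of $\mathcal C$ after a shared random rotation. Equivalently, it is the average error over the networks obtained by multiplying the client's output by $U$ and the server's input by $U^\top$. All these networks compute the same function. The map $\mathcal C$ may depend on $P$ and $h$, but not on $U$. This is what we mean by *rotation-oblivious*.

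**Unbiased sketches.** A *$\kappa$-sketch* consists of vectors $\zeta_1,\zeta_2,\dots$, each generated from $z$ with fresh randomness, such that almost surely

$$
\mathbb E[\zeta_i\mid z]=z,\qquad \mathbb E[\zeta_i\zeta_i^\top\mid z]\preceq\kappa I. \tag{1}
$$

Write $S_k=(\zeta_1,\dots,\zeta_k)$. Section 4 gives a sketch with $\kappa=\pi/2$ that costs one bit per vector.

### 3.2 Gradient Analysis

**Theorem 1 (One Sketch Matches Every Compressor).** *Let $P$ be any law on the unit sphere. Let $\|h\|\le1$ be $L$-Lipschitz with $L\ge1$, and let $\epsilon\in(0,1)$. If*

$$
k\ge C\kappa L^8\epsilon^{-5}\,b,
$$

*then every $\kappa$-sketch and every $b$-bit compressor $\mathcal C$ satisfy*

$$
\operatorname{mmse}(h\mid S_k)\le\operatorname{err}(\mathcal C)+\epsilon .
$$

Continuity of the target can be traded for a perturbation of the competitor's input. Let $R\sim\chi_d$ and $N\sim\mathcal N(0,I)$ be independent. Let $\tilde z$ be the unit vector in the direction of $\sqrt{1-2\delta}\,Rz+\sqrt{2\delta}\,N$. Its typical distance from $z$ is of order $\sqrt\delta$.

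**Theorem 2 (Arbitrary Bounded Targets).** *For every $P$, every measurable $h$ with $\|h\|\le1$, every $\kappa$-sketch, every $b$-bit compressor and every $\delta\in(0,1/4]$,*

$$
\operatorname{mmse}(h\mid S_k)\le\operatorname{mmse}\big(h\mid U,\mathcal C(U\tilde z)\big)+C\Big(\frac{\kappa b}{\delta^2k}+\frac b{\delta d}\Big).
$$

Appendices A to C prove both theorems. The main property of the sketch is the following lemma.

**Lemma 3 (Pinning).** *Let $X$ be a square-integrable random tensor and $O$ an observation. Suppose the sketch is independent of $(X,O)$ given $z$. Then*

$$
\frac1k\sum_{j=0}^{k-1}\mathbb E\big\|\operatorname{Cov}(X,z\mid O,S_j)\big\|^2\le\frac\kappa k\,\mathbb E\|X\|^2 .
$$

*Proof.* By summing over entries, we may take $X$ scalar. Put

$$
\Delta_j=\mathbb E[X\mid O,S_{j+1}]-\mathbb E[X\mid O,S_j],\qquad c_j=\operatorname{Cov}(X,z\mid O,S_j).
$$

Unbiasedness gives $c_j=\mathbb E[\Delta_j\zeta_{j+1}\mid O,S_j]$. Take the inner product with $c_j$, then apply Cauchy–Schwarz and (1). This yields $\|c_j\|^2\le\kappa\,\mathbb E[\Delta_j^2\mid O,S_j]$. The $\Delta_j$ are martingale increments, so $\sum_j\mathbb E\Delta_j^2\le\mathbb EX^2$. ∎

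**Remark 1.** The proof gives the server both the sketch and the competing message, and shows that the message adds little. We gradually disconnect the compressor's input from $z$. The information lost has two parts. The part carried by the posterior fluctuations of $z$ is of order $b/k$, by Lemma 3. The part carried by the posterior mean is offset by revealing independent noise in the compressor's input. Once the input is disconnected, that noise says nothing about $z$.

### 3.3 Convergence Analysis

Let $F(\theta)$ be the expected loss, with $\theta=(\theta^c,\theta^s)$. Let $\nabla f^s$ denote the server's gradient with respect to $(\theta^s,a)$.

**Assumption 1 (Smoothness).** The gradient of $F$ is $L_F$-Lipschitz, and $F(\theta_1)-\inf F\le\gamma$.

**Assumption 2 (Sampling).** The uncompressed stochastic gradient $g$ is unbiased and has variance at most $\sigma^2$.

**Assumption 3 (Bounded Derivatives).** Feature maps have norm at most $\rho$, and the client's Jacobian has operator norm at most $J$. On the ball of radius $\rho$, the map $a\mapsto\nabla f^s$ is $H$-Lipschitz and has norm at most $\Gamma$.

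For each $\theta$, take the smallest rotation-averaged error for $\nabla f^s$ among $b$-bit compressors, averaged over $y$ and $\|a\|$. Let $E_b$ be the supremum of this quantity over $\theta$.

**Theorem 4 (Convergence in SL).** *Under Assumptions 1–3, put $L=\max(1,H\rho/\Gamma)$ and choose $k$ as in Theorem 1. At each step, let the server replace $\nabla f^s$ by its conditional mean given $(S_k,y,\|a\|)$ under the current feature distribution. Then SGD with step size $\eta\le1/L_F$ satisfies*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\theta_t)\|^2\le\frac{2\gamma}{\eta T}+2L_F\eta(\sigma^2+\mathcal E)+\mathcal E,
$$

*where $\mathcal E=\max(1,J^2)(E_b+\Gamma^2\epsilon)$.*

*Proof.* Condition on $\theta_t$. Apply Theorem 1 to $h=\nabla f^s/\Gamma$ for each value of $(y,\|a\|)$. By the chain rule, the resulting gradient $\hat g$ satisfies $\mathbb E\|\hat g-g\|^2\le\mathcal E$. Hence its squared bias is at most $\mathcal E$, and its variance is at most $2\sigma^2+2\mathcal E$. Smoothness and $\eta\le1/L_F$ give

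$$
\mathbb EF(\theta_{t+1})\le F(\theta_t)-\frac\eta2\|\nabla F(\theta_t)\|^2+\frac\eta2\|\mathbb E\hat g-\nabla F(\theta_t)\|^2+\frac{L_F\eta^2}2\operatorname{Var}(\hat g).
$$

Summing over $t$ proves the claim. ∎

**Remark 2.** The same calculation for the best competing compressor gives the floor $\max(1,J^2)E_b$. Theorem 4 compares these guarantees. It does not compare the final losses of two training runs.

## 4 Random Sign Sketching

This section describes the sketch and gives a guarantee that needs no knowledge of the feature distribution.

### 4.1 Algorithm Details

> **Algorithm 1: Encoding**
> **Input:** unit vector $z$, budget $k$, shared seed.
> 1. Generate independent $g_1,\dots,g_k\sim\mathcal N(0,I)$ from the seed.
> 2. Send the $k$ bits $\operatorname{sign}(g_i^\top z)$.

> **Algorithm 2: Decoding**
> **Input:** the $k$ bits, the seed, the target $h$, the law $P$.
> 1. Form $\zeta_i=\sqrt{\pi/2}\,\operatorname{sign}(g_i^\top z)\,g_i$.
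> 2. Return $\mathbb E[h(z)\mid\zeta_1,\dots,\zeta_k]$.

We have $\mathbb E[\operatorname{sign}(g_i^\top z)g_i]=\sqrt{2/\pi}\,z$ and $\mathbb E[\zeta_i\zeta_i^\top]=\frac\pi2I$. So (1) holds with $\kappa=\pi/2$.

If $\|z\|_\infty\le K/\sqrt d$ almost surely, random sparsification with one-bit rounding also qualifies. Choose a shared uniform coordinate $l$, and send a random sign $\tau$ with mean $\sqrt d\,z_l/K$. Then $\zeta=K\sqrt d\,\tau e_l$ satisfies (1) with $\kappa=K^2$.

### 4.2 Error Analysis

Let $\mathcal H$ be a family of $L$-Lipschitz targets of norm at most $1$, with $L\ge1$. Assume it is *rotation-closed*: if $h\in\mathcal H$ and $U$ is orthogonal, then $h(U^\top\cdot)\in\mathcal H$. For example, the outputs of networks with a dense first layer form a rotation-closed family when that layer is constrained only in spectral or Frobenius norm.

We consider three optimal worst-case mean squared errors over $h\in\mathcal H$ and unit vectors $z$. In each, the decoder knows $h$ and the encoder does not.

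- $e(b)$ uses the best $b$-bit compressor, with no rotation imposed.
- $e_{\rm sign}(k)$ uses Algorithm 1.
- $e_{\rm Gauss}(k)$ uses the observation $z+N/\sqrt k$, where $N\sim\mathcal N(0,I)$.

**Theorem 5 (Bits and Gaussian Noise).** *If $\epsilon\in(0,1)$ and $k\ge CL^8\epsilon^{-5}b$, then*

$$
\max\{e_{\rm sign}(k),\,e_{\rm Gauss}(k)\}\le e(b)+\epsilon .
$$

*Conversely, every integer $k\ge1$ satisfies $e(2k)\le e_{\rm Gauss}(k)+6\exp(-k/8)$.*

The proof is in Appendix D.

**Remark 3.** The competitors in Theorem 5 include quantization, Top-$k$ and MS in their original coordinates. The theorem turns any constant-error lower bound for Gaussian estimation over $\mathcal H$ into a lower bound for all one-way compressors.

### 4.3 Time Complexity

Algorithm 1 takes $O(kd)$ operations. The sparsified variant takes $O(k)$ operations after normalization. Algorithm 2 computes a conditional expectation, and we make no claim that it can be evaluated efficiently. The competing decoder is likewise unrestricted.

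## 5 Examples

**Estimation can be much cheaper than reconstruction.** Let $h(z)=\|\Pi z\|^2$, where $\Pi$ ranges over orthogonal projections of rank $d/2$. The average of $\zeta_i^\top\Pi\zeta_j$ over $i\ne j$ is unbiased and has variance $O(1/k+d/k^2)$. So $O(\sqrt d)$ signs give any fixed accuracy.

For the converse, take $z$ uniform on the unit sphere of either the range or the kernel of $\Pi$. In each case, the $\chi^2$-divergence of $\sqrt k\,z+N$ from $N$ is

$$
\mathbb E\exp(k\,z^\top z')-1\le\exp(k^2/d)-1,
$$

where $z'$ is an independent copy of $z$. The two cases are therefore indistinguishable when $k=o(\sqrt d)$. Theorem 5 then recovers the known one-way bound $\Theta(\sqrt d)$.

**Obliviousness is necessary.** In the same example, a client that knows $\Pi$ can send $h(z)$ to fixed accuracy with $O(1)$ bits.

**The overhead must grow with $L$.** Let $P$ be uniform on two points at distance $1/L$, with target values $0$ and $1$. A random $b$-bit hash of a fine partition of the sphere separates them with probability $1-2^{-b}$. Their $k$ signs all agree with probability $1-O(k/L)$. Thus the continuity assumption in Theorem 1 cannot simply be deleted.

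## 6 Conclusion

For bounded Lipschitz targets and fixed additive accuracy, random signs are within a constant factor of the best rotation-oblivious compressor on every feature distribution. Larger savings must come from a resource outside this model, such as knowledge of the server's coordinates or feedback from the server. Efficient decoding, interactive protocols and the optimal dependence on $L$ and $\epsilon$ remain open.

## Appendix A: Fisher Information of a Message

All our bounds are uniform over compressors, so we fix the seed. Extend $\mathcal C$ to nonzero vectors by scale invariance, and discard messages whose preimage has measure zero. For a message $\mu$ and $\nu>0$, define

$$
p_\mu(u,\nu)=\Pr\big[\mathcal C(u+\sqrt\nu N)=\mu\big],\qquad N\sim\mathcal N(0,I).
$$

This function is smooth and positive. The heat equation and the identity $p_\mu(cu,c^2\nu)=p_\mu(u,\nu)$ give

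$$
\partial_\nu p_\mu=\tfrac12\Delta p_\mu,\qquad u^\top\nabla p_\mu=-2\nu\,\partial_\nu p_\mu. \tag{2}
$$

Each derivative of $p_\mu$ is the integral of a polynomial in $N$ over the event defining $p_\mu$. By Hölder's inequality it is $O(p_\mu^{1-\alpha})$ for every $\alpha\in(0,1)$, uniformly in $u$ and locally uniformly in $\nu>0$. Hence $p_\mu$ times any polynomial in the derivatives of $\ln p_\mu$ is bounded. This justifies the differentiations and integrations by parts below.

**Lemma 6.** *For $\nu\in(0,1)$, let $u\sim\mathcal N(0,(1-\nu)I)$ and $M=\mathcal C(u+\sqrt\nu N)$. Put $v=\nabla\ln p_M(u,\nu)$ and $\mathcal J(\nu)=\mathbb E\|v\|^2$. Then*

$$
\int_0^1\mathcal J(\nu)\,d\nu\le2b,\qquad\text{and}\qquad \mathbb E\frac{(u^\top v)^2}{\|u\|^2}\le\frac{Cb}d\quad\text{for }\nu\le\tfrac12 .
$$

*Proof.* Write $\nu=1-e^{-2t}$ and $u=e^{-t}\xi$, with $\xi$ standard Gaussian. The functions $f_\mu(\xi,t)=p_\mu(u,\nu)$ satisfy $\partial_tf_\mu=\mathcal Lf_\mu$, where $\mathcal L=\Delta-\xi^\top\nabla$. Put $\omega_\mu=\mathcal Lf_\mu/f_\mu$, and define

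$$
\mathcal K=\sum_\mu\mathbb E\frac{\|\nabla f_\mu\|^2}{f_\mu},\qquad \mathcal I=\sum_\mu\mathbb Ef_\mu\omega_\mu^2,\qquad \mathcal D=\sum_\mu\mathbb Ef_\mu\|\nabla\omega_\mu\|^2 .
$$

The entropy $-\sum_\mu\mathbb Ef_\mu\ln f_\mu$ lies in $[0,b]$ and has derivative $\mathcal K$. Therefore $\int_0^\infty\mathcal K\,dt\le b$. Since $\mathcal K=e^{-2t}\mathcal J$ and $d\nu=2e^{-2t}dt$, the first claim follows.

Both $f_\mu$ and $f_\mu\omega_\mu$ solve the same evolution equation. Gaussian integration by parts therefore gives

$$
\mathcal I'=\sum_\mu\mathbb E\big[2\omega_\mu\mathcal L(f_\mu\omega_\mu)-\omega_\mu^2\mathcal Lf_\mu\big]=-2\mathcal D,
\qquad
\mathcal I=-\sum_\mu\mathbb E\,\nabla\omega_\mu^\top\nabla f_\mu\le\sqrt{\mathcal D\mathcal K}.
$$

For $t>t_0>0$, it follows that

$$
\frac d{dt}\big[(t-t_0)^2\mathcal I\big]\le2(t-t_0)\sqrt{\mathcal D\mathcal K}-2(t-t_0)^2\mathcal D\le\frac{\mathcal K}2 .
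$$

Integrating and letting $t_0\to0$ gives $t^2\mathcal I\le b/2$. By (2), $u^\top v=-\nu\,\omega_M$. Since $\nu\le2t$, we obtain $\mathbb E(u^\top v)^2\le2b$.

Equation (2) also gives $u^\top v=\mathbb E[d-\|N\|^2\mid u,M]$, so $\mathbb E[(u^\top v)^2\mid u]\le2d$. For $\nu\le1/2$ we have $\|u\|^2\ge\|\xi\|^2/2$. Splitting at $\|\xi\|^2=d/4$ yields

$$
\mathbb E\frac{(u^\top v)^2}{\|u\|^2}\le\frac{16b}d+4d\,\mathbb E\big[\|\xi\|^{-2};\,\|\xi\|^2\le d/4\big]
=\frac{16b}d+\frac{4d}{d-2}\Pr\big[\chi^2_{d-2}\le d/4\big].
$$

The last probability is $O(1/d)$ by Chebyshev's inequality, and $b\ge1$. ∎

## Appendix B: The Interpolation

Let $R\sim\chi_d$, let $U$ be Haar-distributed, let $W$ and $N$ be standard Gaussian, and let $j$ be uniform on $\{0,\dots,k-1\}$. These are independent of each other and of $(z,S_k)$. For $s\in[0,s_0]$, set

$$
r=q(s_0-s),\qquad \nu=1-s-r,\qquad u=\sqrt s\,RUz+\sqrt r\,W,\qquad M=\mathcal C(u+\sqrt\nu N).
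$$

We use two paths, each with $\delta\le1/4$.

| Used for | $s_0$ | $q$ | $\nu$ |
|---|---|---|---|
| Theorem 1 | $1$ | $1-\delta$ | $\delta(1-s)$ |
| Theorem 2 | $1-2\delta$ | $1+\delta$ | $\delta+2\delta^2+\delta s$ |

On both paths, $\nu\le1/2$ and $|d\nu/ds|=\delta$. Since $RUz$ is standard Gaussian, the pair $(u,M)$ has the law in Lemma 6. Thus

$$
\int_0^{s_0}\mathcal J\,ds\le\frac{2b}\delta. \tag{3}
$$

The observer sees $(R,U,W,M,j,S_j)$. Let $\langle\cdot\rangle$ and $\operatorname{Cov}$ denote posterior means and covariances given this observation, and put $m=\langle z\rangle$. At $s=0$, the posterior depends only on $S_j$. At $s=s_0$, the observation includes the competitor's message and $U$.

Given the observation, $v=\nabla\ln p_M(u,\nu)$ is a function of $z$. For vectors $c,c'$, write $c\wedge c'=(c_ic'_l-c_lc'_i)_{i<l}$. Define

$$
w=\big(v\wedge Uz,\ v^\top Uz\big).
$$

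Lagrange's identity gives $\|w\|=\|v\|$.

Let $\phi=(h(z),z)$, and let $\Psi$ be a $C^2$ function of $\langle\phi\rangle$. It may depend on $(j,S_j)$, provided it and its first two derivatives are uniformly bounded on the product of the unit balls. Write $\nabla^2\Psi[c]$ for its second derivative in direction $c$. For a vector-valued $X$, define

$$
Q(X)=\frac12\sum_i\nabla^2\Psi(\langle\phi\rangle)\big[\operatorname{Cov}(\phi,X_i)\big].
$$

**Lemma 7.** *The function $\Phi(s)=\mathbb E\Psi(\langle\phi\rangle)$ is continuous on $[0,s_0]$. In the interior,*

$$
\Phi'(s)=\mathbb E\big[Q(w)-q\,Q(v)\big].
$$

*Proof.* Condition on $(j,S_j)$, and let $P_j$ be the conditional law of $z$. Put

$$
Z_\mu=(Z^0_\mu,Z^1_\mu)=\int(1,\phi)\,p_\mu(u,\nu)\,dP_j(z),\qquad \tilde\Psi(Z)=Z^0\,\Psi(Z^1/Z^0).
$$

By Bayes' rule, $\Phi=\sum_\mu\mathbb E_{R,U,W}\tilde\Psi(Z_\mu)$.

Let $D_{il}$ differentiate along $U\mapsto\exp\big(t(e_ie_l^\top-e_le_i^\top)\big)U$. Define

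$$
\mathcal L_1=\frac1{R^2}\sum_{i<l}D_{il}^2+\partial_R^2+\Big(\frac{d-1}R-R\Big)\partial_R,\qquad \mathcal L_2=\Delta_W-W^\top\nabla_W .
$$

On functions of $RUz$, the operator $\mathcal L_1$ is the Ornstein–Uhlenbeck generator in polar coordinates. Hence, for each $z$,

$$
\mathcal L_1p_\mu=s\Delta p_\mu-\sqrt s\,(RUz)^\top\nabla p_\mu,\qquad
\mathcal L_2p_\mu=r\Delta p_\mu-\sqrt r\,W^\top\nabla p_\mu .
$$

Using $r'=-q$, $\nu'=q-1$ and (2), we find

$$
\partial_sZ_\mu=-\frac1{2s}\mathcal L_1Z_\mu+\frac q{2r}\mathcal L_2Z_\mu. \tag{4}
$$

Integration by parts gives $\mathbb E[A\,\mathcal L_1B]=-\sum_D\mathbb E[(DA)(DB)]$, where $D$ ranges over $R^{-1}D_{il}$ and $\partial_R$. The same identity holds for $\mathcal L_2$ with the derivatives $\partial_{W_i}$. Applied to $\ln p_\mu$, these two families produce the entries of $\sqrt s\,w$ and $\sqrt r\,v$, respectively.

For any such $D$, differentiating the definition of $\tilde\Psi$ twice gives

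$$
\nabla^2\tilde\Psi(Z_\mu)[DZ_\mu]=Z_\mu^0\,\nabla^2\Psi(\langle\phi\rangle)\big[\operatorname{Cov}(\phi,D\ln p_\mu)\big].
$$

Taking $A=\nabla\tilde\Psi(Z_\mu)$ and $B=Z_\mu$, we obtain

$$
\sum_\mu\mathbb E\big[\nabla\tilde\Psi^\top\mathcal L_1Z_\mu\big]=-2s\,\mathbb EQ(w),\qquad
\sum_\mu\mathbb E\big[\nabla\tilde\Psi^\top\mathcal L_2Z_\mu\big]=-2r\,\mathbb EQ(v).
$$

Together with (4), this proves the formula.

Continuity is immediate wherever $\nu>0$. It remains to consider $s\to1$ on the first path. For each $z$, the vectors $u+\sqrt\nu N$ and $RUz$ are standard Gaussian with correlation $\sqrt s$. By $L^2$-continuity of the Ornstein–Uhlenbeck semigroup, their messages agree with probability tending to $1$. Hence $Z_\mu$ converges in $L^1$. Finally, $\tilde\Psi$, extended by $\tilde\Psi(0)=0$, is Lipschitz on the convex cone containing the $Z_\mu$. ∎

**Lemma 8.** *On both paths,*

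$$
\int_0^{s_0}\mathbb E\big[\|\operatorname{Cov}(z,w)\|^2+\|\operatorname{Cov}(z,v)\|^2\big]ds\le\frac{4\kappa b}{\delta k}. \tag{5}
$$

*Moreover, there is a random variable $\Xi\ge0$ such that*

$$
\|\operatorname{Cov}(h,w)\|^2\le(1+\delta)\|m\|^2\|\operatorname{Cov}(h,v)\|^2+\Xi, \tag{6}
$$

$$
\int_0^{s_0}\mathbb E\,\Xi\,ds\le C\Big(\frac{\kappa b}{\delta^2k}+\frac b{\delta d}\Big). \tag{7}
$$

*Proof.* The variables $v$, $w$ and $h\otimes v$ are functions of $z$ and $O=(R,U,W,M)$. They do not involve the sketch, and each has second moment at most $\mathcal J$. By Lemma 3, the posterior covariance of each with $z$ has expected squared norm at most $\kappa\mathcal J/k$. With (3), this proves (5).

Next, define

$$
\mathcal T=\big\langle(h-\langle h\rangle)\otimes v\otimes(z-m)\big\rangle
=\operatorname{Cov}(h\otimes v,z)-\langle h\rangle\otimes\operatorname{Cov}(v,z).
$$

The preceding bounds give $\mathbb E\|\mathcal T\|^2\le4\kappa\mathcal J/k$.

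Split $z=m+(z-m)$ in $v\wedge Uz$. We have $\|c\wedge Um\|\le\|c\|\|m\|$ for every vector $c$, and $\sum_{i<l}(A_{il}-A_{li})^2\le2\|A\|^2$ for every matrix $A$. Therefore

$$
\|\operatorname{Cov}(h,v\wedge Uz)\|\le\|m\|\,\|\operatorname{Cov}(h,v)\|+\sqrt2\,\|\mathcal T\| .
$$

For the last entry of $w$, Cauchy–Schwarz gives $\|\operatorname{Cov}(h,v^\top Uz)\|^2\le\langle(v^\top Uz)^2\rangle$. Young's inequality now yields (6) with

$$
\Xi=\frac4\delta\|\mathcal T\|^2+\big\langle(v^\top Uz)^2\big\rangle .
$$

The pair $(Uz,u)$ is rotation invariant, and $M$ is independent of $Uz$ given $u$. So, given $(u,M)$, the vector $v$ is fixed and the law of $Uz$ is invariant under orthogonal maps fixing $u$. By Lemma 6,

$$
\mathbb E(v^\top Uz)^2\le\mathbb E\frac{(u^\top v)^2}{\|u\|^2}+\frac{\mathcal J}{d-1}\le\frac{C(b+\mathcal J)}d .
$$

Integrating and using (3) proves (7). ∎

## Appendix C: Proofs of Theorems 1 and 2

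Put $h_j=\mathbb E[h\mid j,S_j]$ and $m_j=\mathbb E[z\mid j,S_j]$. Let

$$
\beta=\langle h\rangle-h_j
$$

be the change in the estimate caused by the message. At $s=0$ we have $\beta=0$ and $m=m_j$. At $s=s_0$, orthogonality and monotonicity of conditional expectations give

$$
\operatorname{mmse}(h\mid S_k)\le\operatorname{mmse}(h\mid j,S_j)\le\operatorname{mmse}(h\mid U,M)+\mathbb E\|\beta\|^2. \tag{8}
$$

*Proof of Theorem 2.* Use the second path and $\Psi=\|\beta\|^2$, so that $Q(X)=\|\operatorname{Cov}(h,X)\|^2$. Since $\|m\|\le1$ and $q=1+\delta$, Lemma 7 and (6) give $\Phi'\le\mathbb E\,\Xi$. At $s=s_0$, the triple $(z,U,M)$ has the law of $(z,U,\mathcal C(U\tilde z))$. Now apply (7) and (8). ∎

*Proof of Theorem 1.* Use the first path with $\delta=\epsilon/(40L^2)$. Here $q<1$, so the cancellation in the preceding proof works only when $\|m\|$ stays away from $1$. We treat the two situations separately.

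**Step 1: the posterior is spread out.** Choose a smooth cutoff $\psi(m)\in[0,1]$ that equals $1$ for $\|m\|^2\le1-5\delta$ and $0$ for $\|m\|^2\ge1-4\delta$. We may take its first and second directional derivatives along a vector $\dot m$ to satisfy

$$
|\dot\psi|\le C\|\dot m\|/\delta,\qquad |\ddot\psi|\le C\|\dot m\|^2/\delta^2 .
$$

Let $\Psi=\psi(m)^2\|\beta\|^2$. In a direction $(\dot h,\dot m)$,

$$
\tfrac12\nabla^2\Psi=\psi^2\|\dot h\|^2+4\psi\dot\psi\,\beta^\top\dot h+(\dot\psi^2+\psi\ddot\psi)\|\beta\|^2 .
$$

Since $\|\beta\|\le2$, Young's inequality gives

$$
\big|\tfrac12\nabla^2\Psi-\psi^2\|\dot h\|^2\big|\le\delta\psi^2\|\dot h\|^2+C\delta^{-3}\|\dot m\|^2 .
$$

Lemma 7 with $q=1-\delta$ therefore implies

$$
\begin{aligned}
\Phi'\le{}&\mathbb E\,\psi^2\big[(1+\delta)\|\operatorname{Cov}(h,w)\|^2-(1-\delta)^2\|\operatorname{Cov}(h,v)\|^2\big]\\
&+C\delta^{-3}\,\mathbb E\big[\|\operatorname{Cov}(z,w)\|^2+\|\operatorname{Cov}(z,v)\|^2\big].
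\end{aligned}
$$

Where $\psi\ne0$, we have $(1+\delta)^2\|m\|^2\le(1+\delta)^2(1-4\delta)\le(1-\delta)^2$. By (6), the first line is thus at most $2\,\mathbb E\,\Xi$. Integrating with (5) and (7), we obtain at $s=1$

$$
\mathbb E\,\psi^2\|\beta\|^2\le C_1\Big(\frac{\kappa b}{\delta^4k}+\frac b{\delta d}\Big), \tag{9}
$$

where $C_1$ is absolute.

**Step 2: the posterior is concentrated.** Apply Lemma 7 to $\Psi=\|m-m_j\|^2$, and discard the nonpositive term $-qQ(v)$. By (5) and the hypothesis on $k$, at $s=1$,

$$
\mathbb E\|m-m_j\|^2\le\frac{4\kappa b}{\delta k}\le\delta^2 .
$$

Given the observation, draw $z'$ from the full posterior and, independently, $z''$ from $P_j$. Jensen's inequality and the Lipschitz bound give

$$
\|\beta\|^2\le L^2\,\mathbb E_{z',z''}\|z'-z''\|^2=2L^2(1-m^\top m_j)\le2L^2\big(1-\|m\|^2+\|m-m_j\|\big).
$$

Where $\psi<1$, we have $1-\|m\|^2<5\delta$. Hence

$$
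\mathbb E(1-\psi^2)\|\beta\|^2\le12L^2\delta<\epsilon/3. \tag{10}
$$

**Step 3: conclusion.** Suppose $d\ge3C_1b/(\delta\epsilon)$. If the constant in the hypothesis on $k$ is large enough, each term on the right of (9) is at most $\epsilon/3$. Then (8), (9) and (10) prove the theorem.

Suppose instead that $d<3C_1b/(\delta\epsilon)$. By (1), the average of $\zeta_1,\dots,\zeta_k$ estimates $z$ with mean squared error at most $\kappa d/k$. A conditional variance is half the mean squared distance between two independent posterior samples. Therefore

$$
\operatorname{mmse}(h\mid S_k)\le L^2\operatorname{mmse}(z\mid S_k)\le\frac{L^2\kappa d}k\le\frac{120\,C_1\kappa L^4b}{\epsilon^2k}\le\epsilon .
$$

The theorem holds in this case as well. ∎

## Appendix D: Proof of Theorem 5

**From compressors to sketches.** Consider a $b$-bit scheme with worst-case error $e_0$. Fix $h\in\mathcal H$ and a finitely supported law $P$. For every $U$, the decoder for $h(U^\top\cdot)$ estimates $h(z)$ from $\mathcal C(Uz)$ with error at most $e_0$. Hence $\operatorname{err}(\mathcal C)\le e_0$.

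Apply Theorem 1 to the sign sketch and to the $2$-sketch $\zeta_i=z+N_i$ with independent standard Gaussian $N_i$. For the latter, the average is a sufficient statistic with the law of $z+N/\sqrt k$. Taking the infimum over schemes, both Bayes errors are at most $e(b)+\epsilon$ for every such $P$.

We remove the dependence on $P$ with Fan's minimax theorem [24]. It states that minimization over a compact convex set commutes with a supremum over a convex set, provided the objective is convex and lower semicontinuous in the first variable and concave in the second.

For either sketch, the laws of the observation are dominated by one Gaussian measure. Decoders with values in the unit ball form a weakly compact convex subset of the corresponding $L^2$ space. On this set, the risk is convex and norm-continuous, hence weakly lower semicontinuous. It is affine in $P$. So a single decoder for $h$ has error at most $e(b)+\epsilon$ at every $z$.

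**From Gaussian noise to bits.** We use standard rejection sampling. The parties share $4^k$ independent standard Gaussian vectors. Put

$$
\Lambda(\xi)=\exp\big(\sqrt k\,\xi^\top z-k/2\big).
$$

The client accepts each vector $\xi$ with probability $\min\{1,\Lambda(\xi)\exp(-k)\}$. It sends the first accepted index, or an arbitrary index if none is accepted. This takes $2k$ bits.

Let $\lambda=\mathbb E\min\{\Lambda(\xi),\exp(k)\}$. Under $\mathcal N(\sqrt k\,z,I)$, the variable $\ln\Lambda$ has law $\mathcal N(k/2,k)$. Hence $1-\lambda\le\frac12\exp(-k/8)$.

An accepted vector is within total variation $1-\lambda$ of $\mathcal N(\sqrt k\,z,I)$. No vector is accepted with probability at most

$$
\exp\big(-\lambda\,4^k\exp(-k)\big)\le\exp(-k/8).
$$

The server divides the indexed vector by $\sqrt k$ and applies the decoder for the Gaussian observation, clipped to the unit ball. Its squared error is at most $4$, so its risk exceeds that decoder's risk by at most $6\exp(-k/8)$. ∎
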